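\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{\bf\Large A short proof of barrier optimality in a dual jump-diffusion
model with costly capital injections and mean return below the discount rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad
We give a short proof of the theorem of Yin and Yuen on optimal dividends and
capital injections for an upward jump-diffusion with random return on
investment: the company should pay dividends at a barrier, and either never
inject capital or always inject just enough to survive. The gains may have any
distribution with finite mean satisfying the net profit condition, and the two
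Brownian motions may have any correlation. The proof uses one Volterra equation
with a nonnegative kernel and one verification inequality. It assumes that the
mean return is below the discount rate and that the transaction costs are not
both zero. These conditions are missing from the original statement. We settle
the remaining parameter values separately: the statement fails there, except in
two borderline cases, in which we prove it.

\medskip
\noindent{\it Key words and phrases.} Barrier strategy, capital injection, dual
model, optimal dividends, Volterra equation.

\section{\normalsize INTRODUCTION}

The problem of maximizing expected discounted dividends goes back to De Finetti
\cite{DF}. Shreve et al.\ \cite{SLG} solved it for diffusions absorbed or
reflected at zero, assuming that the slope of the drift does not exceed the
discount rate. L{\o}kka and Zervos \cite{LZ} let a Brownian company choose
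whether to raise capital, and found that it should do so either never or
whenever ruin threatens. In the dual model, where the jumps are gains, Avanzi et
al.\ \cite{AGS} and Avanzi and Gerber \cite{AG} computed the best barrier by
working downward from the barrier, at which the optimal value is known in
advance. Avanzi et al.\ \cite{ASW} obtained the alternative of \cite{LZ} for
hyperexponential gains. Bayraktar et al.\ \cite{BKY} used fluctuation identities
to solve the problems without injections and with compulsory injections for
spectrally positive L\'evy processes, and observed that the two value functions
have the same form. Yin and Yuen \cite{YY} added a random return on investment,
which destroys the L\'evy property. Their main result, Theorem 5.1, is the
alternative for this model, and it rests on their Theorems 3.1 and 4.1 for the
two restricted problems. Later, Marciniak and Palmowski \cite{MP} treated a dual
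model with surplus-dependent expenses and no diffusion, proving concavity by a
sign argument in the differentiated equation. Czarna et al.\ \cite{CPRY}
constructed level-dependent scale functions from Volterra equations.
Mastromonaco et al.\ \cite{MFRS} derived the alternative by ordering two
thresholds, for a Brownian model with absolutely continuous dividends.

In this paper, we prove the three theorems of \cite{YY} together. The original
argument, the only one we know for this model, has three verification lemmas,
two representation lemmas and two concavity lemmas. It also leaves some work
undone. The existence of smooth solutions is assumed, smooth fit is referred to
the method of \cite{AG}, and the concavity lemmas treat barrier dividends as
affine in the initial capital, which already fails for the payment at time zero.

We take the {\it second derivative} of the candidate value function as the
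unknown. Since all jumps are upward, its negative solves a Volterra equation
with nonnegative data. A single Neumann series then gives existence, concavity,
smooth fit and monotone dependence on the barrier, and a single inequality solves
all three problems. Working downward from the barrier is taken from
\cite{AG,AGS}, and the use of one family of candidates from \cite{BKY}. The sign
structure behind our kernel is the one exploited in \cite{MP,SLG}. Apart from
these ideas, we use only It\^o's formula and the standard theory of reflected
diffusions.

Section 2 states the problems. Section 3 constructs the candidates, and Section
4 proves the theorem when the mean return is below the discount rate and some
transaction cost is present. Section 5, which is not needed for that proof,
determines what happens otherwise.

\section{\normalsize Problem formulation}

As in \cite{YY}, let
\[
P_t=x-pt+\sigma_pW_{p,t}+\sum_{i=1}^{N_t}X_i,\qquad R_t=rt+\sigma_RW_{R,t},
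\]
where $x\ge0$, $p,\sigma_p>0$ and $r,\sigma_R\ge0$. The Brownian motions $W_p$
and $W_R$ have correlation $\rho\in[-1,1]$. The sum is an independent compound
Poisson process with intensity $\lambda$ and gain distribution $F$, where
$F(0)=0$ and
\[
0<\mu:=\lambda E[X_1]-p<\infty .
\]

A strategy $\xi$ consists of cumulative dividends $L$, cumulative injections $G$
and a stopping time $\tau$ at which the company closes. The processes $L$ and
$G$ are adapted, nondecreasing and right-continuous, with $L_{0-}=G_{0-}=0$. The
surplus is given by
\begin{equation}\label{U}
U_t=P_t+\int_0^tU_{s-}\,dR_s-L_t+G_t,\qquad U_{0-}=P_{0-}=x .
\end{equation}
We call $\xi$ admissible, and write $\xi\in\Xi$, if $U\ge0$ on $[0,\tau]$,
$U_\tau=0$ on $\{\tau<\infty\}$, and
$I(x;\xi):=E_x\int_{[0,\tau]}e^{-\delta t}dG_t<\infty$. Here $\delta>0$ is the
discount rate. For constants $0<\alpha\le1\le\beta$, the performance of $\xi$ is
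\[
V(x;\xi)=\alpha E_x\int_{[0,\tau]}e^{-\delta t}dL_t-\beta I(x;\xi).
\]
Let $\Xi_d$ consist of the admissible strategies with $G\equiv0$, and $\Xi_c$ of
those with $\tau\equiv\infty$. The suprema of $V(x;\xi)$ over $\Xi_d$, $\Xi_c$
and $\Xi$ are denoted by $V_d(x)$, $V_c(x)$ and $V_*(x)$.

This definition accommodates both horizons used in \cite{YY}, namely the first
zero of $U$ and $\tau=\infty$. It also allows a gain to be paid out at the
moment it arrives, as a barrier strategy requires.

For $b>0$, let $\pi_b$ be the strategy with $\tau=\infty$ that reflects $U$ in
$[0,b]$. That is, $\Delta L_t=(U_{t-}+\Delta P_t-b)^+$, the continuous part
$L^c$ grows only when $U=b$, and $G$ is continuous and grows only when $U=0$. A
stochastic differential equation with Lipschitz coefficients, reflected in an
interval, has a unique strong solution \cite{T}. Applying this between the jumps
of $N$ constructs $\pi_b$. Let $\xi_b$ be $\pi_b$ stopped at the first zero of
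$U$, so that no capital is injected. We call $\xi_b$ and $\pi_b$ the barrier
strategies at level $b$.

The generator of the uncontrolled surplus is
\[
\cL f(x)=a(x)f''(x)+c(x)f'(x)+\lambda\int_0^\infty[f(x+z)-f(x)]F(dz),
\]
where
\[
a(x)=\tfrac12\big[(\sigma_p+\rho\sigma_Rx)^2+(1-\rho^2)\sigma_R^2x^2\big],
\qquad c(x)=rx-p .
\]
The function $a$ is positive on $[0,\infty)$ unless $\rho=-1$ and $\sigma_R>0$,
when it has a double zero at $x_0=\sigma_p/\sigma_R$. Put $\ell=x_0$ if this
zero exists and $c(x_0)\ge0$, and put $\ell=\infty$ otherwise. Thus $c<0$ at any
zero of $a$ in $[0,\ell)$. For $\rho>-1$, every mention of $x_0$ below can be
ignored.

\section{\normalsize Construction of the candidate solutions}

Throughout Sections 3 and 4 we assume $r<\delta$, so that
\[
\kappa:=\alpha(\delta-r)>0,\qquad
k(z):=\delta-r+\lambda(1-F(z))\in(0,\delta+\lambda].
\]

\noindent{\bf 3.1 A Volterra equation}

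\medskip
For $0\le x<y<\ell$, let
\[
\Phi(x,y)=\exp\int_x^y\frac{c(u)}{a(u)}\,du .
\]
If $x_0<\ell$, then $c/a$ is negative and nonintegrable on each side of $x_0$.
In that case $\Phi(x,y)=0$ for $x\le x_0\le y$, and we read $1/a(x_0)$ as $0$.
In all cases, for each $B<\ell$, the function $\Phi$ is bounded and continuous
in $x$ on $\{0\le x<y\le B\}$, and
\begin{equation}\label{CB}
C_B:=\sup_{y\le B}\int_0^y\frac{\Phi(x,y)}{a(x)}\,dx<\infty .
\end{equation}
Indeed, the integrand is bounded away from $x_0$. Near $x_0$ we have $c\le-\eta$
for some $\eta>0$, so the integrand is at most $\eta^{-1}\partial_x\Phi$, whose
integral there is at most $\eta^{-1}\sup\Phi$.

Given $b\in[0,\ell)$, we seek a function $q$ that vanishes on $[b,\infty)$ and
satisfies, for $0\le x<b$,
\begin{equation}\label{Vol}
q(x)=\frac1{a(x)}\int_x^b\Phi(x,y)h(y)\,dy,\qquad
h(y):=\kappa+\int_0^\infty k(z)q(y+z)\,dz .
\end{equation}

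\begin{lemma}\label{L1}
Equation \eqref{Vol} has a unique integrable solution $q_b$, and $q_b\ge0$. The
map $b\mapsto q_b$ is nondecreasing and continuous in $L^1$, and $\int q_b$ is
strictly increasing in $b$.
\end{lemma}

\begin{proof}
Fix $B\in(b,\ell)$. In $L^1[0,B]$ the equation reads $q=g_b+Kq$, where
\begin{align*}
g_b(x)&=\frac\kappa{a(x)}\int_x^B\Phi(x,y){\bf 1}_{\{y<b\}}\,dy,\\
Kq(x)&=\frac1{a(x)}\int_x^B\Phi(x,y)\int_y^Bk(z-y)q(z)\,dz\,dy .
\end{align*}
The operator $K$ preserves nonnegativity and the property of vanishing on
$[b,B]$. With $C=(\delta+\lambda)C_B$, Fubini's theorem and \eqref{CB} give
\[
\int_x^B|Kq(y)|\,dy\le C\int_x^B\int_y^B|q(z)|\,dz\,dy .
\]
Iterating, we get $\|K^n\|\le(CB)^n/n!$. Hence $q_b=\sum_{n\ge0}K^ng_b$ is the
unique solution. We take the version that satisfies \eqref{Vol} at every point.
The other claims follow because, for $b<b'\le B$, the function $g_{b'}-g_b$ is
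nonnegative and its norm lies in $(0,\kappa C_B(b'-b)]$.
\end{proof}

\noindent{\bf 3.2 The HJB equation}

\medskip
For $0\le b<\ell$ and $x\ge0$, define
\begin{equation}\label{vb}
v_b(x)=\alpha x+\frac{\alpha\mu-\kappa b}{\delta}-\int_x^\infty(y-x)q_b(y)\,dy .
\end{equation}
Then $v_b'(x)=\alpha+\int_x^\infty q_b$, and we write $v_b''=-q_b$. So $v_b$ is
concave, and
\begin{equation}\label{slope}
\alpha\le v_b'\le v_b'(0),\qquad v_b'=\alpha\ \text{ on }[b,\infty).
\end{equation}
Together with \eqref{slope}, the next lemma shows that every $v_b$ solves the
Hamilton--Jacobi--Bellman (HJB) equation $\max\{(\cL-\delta)v,\alpha-v'\}=0$.

\begin{lemma}\label{L2}
For all $x\ge0$, we have $(\cL-\delta)v_b(x)=-\kappa(x-b)^+$.
\end{lemma}

\begin{proof}
On $[b,\infty)$ the function $v_b$ is affine, and
\[
(\cL-\delta)v_b(x)=\alpha(rx+\mu)-(\delta\alpha x+\alpha\mu-\kappa b)
=-\kappa(x-b).
\]
The function $h$ in \eqref{Vol} is continuous, because $k$ is bounded and
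$q_b\in L^1$. By dominated convergence, $aq_b$ is continuous on $[0,\infty)$,
and hence so is $(\cL-\delta)v_b$. On $(0,b)\setminus\{x_0\}$, differentiating
\eqref{Vol} gives
\begin{equation}\label{ode}
(aq_b)'+cq_b+h=0 .
\end{equation}
On the same set, since $v_b'(x)-v_b'(x+z)=\int_0^zq_b(x+u)\,du$,
\begin{align*}
\frac{d}{dx}(\cL-\delta)v_b
&=-(aq_b)'-cq_b-(\delta-r)v_b'
  -\lambda\int_0^\infty(1-F(u))q_b(x+u)\,du\\
&=-(aq_b)'-cq_b-h=0 .
\end{align*}
Thus $(\cL-\delta)v_b$ is constant on $[0,b]$, and it vanishes at $b$.
\end{proof}

\noindent{\bf 3.3 The barrier levels}

\begin{lemma}\label{L3}
As $b$ runs through $[0,\ell)$, the value $v_b(0)$ decreases from
$\alpha\mu/\delta$ to $-\infty$, and the slope $v_b'(0)$ increases from $\alpha$
to $\infty$. Both are continuous and strictly monotone in $b$.
\end{lemma}

\begin{proof}
We have
\[
v_b(0)=\frac{\alpha\mu-\kappa b}\delta-\int_0^bxq_b(x)\,dx,\qquad
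v_b'(0)=\alpha+\int_0^bq_b(x)\,dx .
\]
By Lemma \ref{L1}, it suffices to show that $\int(x\wedge1)q_b(x)\,dx\to\infty$
as $b\uparrow\ell$. Let $\varphi(x)=(x\wedge1)^2$ if $\ell=\infty$, and
$\varphi(x)=x^2/(\ell-x)$ if $\ell<\infty$. Then
$a\varphi'-c\varphi\le C(x\wedge1)$ a.e.\ on $[0,\ell)$ for some constant $C$.
In the first case this follows from $-c\le p$. In the second it follows from
$a\varphi'=\frac12\sigma_R^2x(2\ell-x)$ and $-c\le r(\ell-x)$. Multiply
\eqref{ode} by $\varphi$ and integrate by parts, using
$\varphi(0)=(aq_b)(b)=0$:
\[
\kappa\int_0^b\varphi\le\int_0^bh\varphi=\int_0^b(a\varphi'-c\varphi)q_b
\le C\int_0^b(x\wedge1)q_b(x)\,dx .
\]
The left side tends to infinity as $b\uparrow\ell$.
\end{proof}

Consequently, there are unique levels $b^*\in(0,\ell)$ and $B^*\in[0,\ell)$ with
\begin{equation}\label{levels}
v_{b^*}(0)=0,\qquad v_{B^*}'(0)=\beta ,
\end{equation}
and $B^*>0$ exactly when $\alpha<\beta$.

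In \cite{YY} the levels are described by requiring slope $\alpha$ at the
barrier. When $a>0$, this is the boundary condition at every barrier, so it does
not select one. The optimality proofs there use second-order smooth fit instead.
Our candidates have this property by construction: since $aq_b$ is continuous,
$v_b$ is $C^2$ wherever $a>0$.

\section{\normalsize Solution to the three problems}

\noindent{\bf 4.1 Verification lemma}

\medskip
It\^o's formula for a real semimartingale holds in its usual form for every
function with a locally absolutely continuous derivative
\cite[Section IV.7]{P}. (The $C^2$ version suffices for us if $\rho>-1$.) Let
$f$ be such a function, with $f'$ bounded and $af''$ locally bounded. For
bounded stopping times $T\le\tau$, we obtain
\begin{equation}\label{Ito}
e^{-\delta T}f(U_T)=f(x)+\int_0^Te^{-\delta t}(\cL-\delta)f(U_t)\,dt
+\int_{[0,T]}e^{-\delta t}dA^f_t+M_T ,
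\end{equation}
where the effect of the controls is
\[
A^f_t=\int_0^tf'(U_s)\,d(G^c_s-L^c_s)
+\sum_{0\le s\le t}\big[f(U_s)-f(U_{s-}+\Delta P_s)\big].
\]
The process $M$ collects the Brownian integrals and the compensated gains. It is
a local martingale starting at $0$, because $f$ is Lipschitz and
$E[X_1]<\infty$. We use \eqref{Ito} at $T_n=\tau\wedge n\wedge S_n$, where
$S_n\uparrow\infty$ localizes $M$. Then $E_xM_{T_n}=0$ and $T_n\uparrow\tau$,
with $T_n=\tau$ eventually on $\{\tau<\infty\}$.

For a barrier strategy at level $b'$, the definition of reflection gives
\begin{equation}\label{Af}
A^f=f'(0)G-f'(b')L\qquad\text{if $f'$ is constant on }[b',\infty).
\end{equation}
Take $f(y)=((b'-y)^+)^3$. Then $f$ and $\cL f$ are bounded and
$A^f=-3(b')^2G$, so \eqref{Ito} bounds $E_x\int_0^{T_n}e^{-\delta t}dG_t$
uniformly in $n$. Hence all barrier strategies are admissible.

\begin{lemma}[Verification Lemma]\label{L4}
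For $0\le b<\ell$ and $\xi\in\Xi$,
\begin{equation}\label{main}
\begin{split}
V(x;\xi)\le{}&v_b(x)-v_b(0)E_xe^{-\delta\tau}+(v_b'(0)-\beta)I(x;\xi)\\
&-\kappa E_x\int_0^\tau e^{-\delta t}(U_t-b)^+dt .
\end{split}
\end{equation}
Equality holds for both barrier strategies at any positive level $b'\ge b$.
\end{lemma}

\begin{proof}
By \eqref{slope}, $dA^{v_b}\le v_b'(0)\,dG-\alpha\,dL$. Therefore \eqref{Ito}
and Lemma \ref{L2} give
\begin{multline*}
\alpha E_x\int_{[0,T_n]}e^{-\delta t}dL_t
+\kappa E_x\int_0^{T_n}e^{-\delta t}(U_t-b)^+dt
+E_x\big[e^{-\delta T_n}v_b(U_{T_n})\big]\\
\le v_b(x)+v_b'(0)E_x\int_{[0,T_n]}e^{-\delta t}dG_t .
\end{multline*}
Use $v_b(U_{T_n})\ge v_b(0)$ and let $n\to\infty$. Monotone and bounded
convergence yield \eqref{main}. For a barrier strategy at level $b'\ge b$, the
last display is an equality by \eqref{Af}. Moreover $U$ is then bounded, so
$E_x[e^{-\delta T_n}v_b(U_{T_n})]\to v_b(0)E_xe^{-\delta\tau}$.
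\end{proof}

\noindent{\bf 4.2 Verification of optimality}

\medskip
Parts (i), (ii) and (iii) below correspond to Theorems 3.1, 4.1 and 5.1 of
\cite{YY}, where $v_{b^*}$ and $v_{B^*}$ are called $V_{b^*}$ and $H$.

\begin{theorem}\label{Th}
Let $r<\delta$, and define $b^*$ and $B^*$ by \eqref{levels}. In {\rm(ii)} and
{\rm(iii)}, assume also that $\alpha<\beta$. Then, for every $x\ge0$:
\begin{itemize}
\item[\rm(i)] $V_d(x)=V(x;\xi_{b^*})=v_{b^*}(x)$.
\item[\rm(ii)] $V_c(x)=V(x;\pi_{B^*})=v_{B^*}(x)$.
\item[\rm(iii)] If $V_d'(0)\le\beta$, then $V_*(x)=V_d(x)$ and $\xi_{b^*}$ is
optimal in $\Xi$. If $V_c(0)\ge0$, then $V_*(x)=V_c(x)$ and $\pi_{B^*}$ is
optimal in $\Xi$. At least one of these two conditions holds.
\end{itemize}
\end{theorem}

\begin{proof}
The last term of \eqref{main} is nonpositive, and it vanishes for the barrier
strategies at level $b$.

(i) Take $b=b^*$. On $\Xi_d$ we have $I=0$, and $v_{b^*}(0)=0$. Hence
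$V(x;\xi)\le v_{b^*}(x)$, with equality for $\xi_{b^*}$.

(ii) Take $b=B^*$. On $\Xi_c$ we have $e^{-\delta\tau}=0$, and
$v_{B^*}'(0)=\beta$. Hence $V(x;\xi)\le v_{B^*}(x)$, with equality for
$\pi_{B^*}$.

(iii) By \eqref{main}, $V_*\le v_b$ whenever $v_b(0)\ge0$ and $v_b'(0)\le\beta$.
Under the first condition this applies to $b=b^*$, and under the second to
$b=B^*$. The bound is attained, by (i) and (ii). By Lemma \ref{L3}, the two
conditions are equivalent to $b^*\le B^*$ and $B^*\le b^*$ respectively, so one
of them holds.
\end{proof}

In particular $V_*=v_{b^*\wedge B^*}$: the strategy with the lower barrier is
the better one.

\medskip
\noindent{\bf 4.3 A closed-form solution}

\medskip
\noindent{\bf Example 4.1.} Let $r=\sigma_R=0$. Then \eqref{ode} is a
convolution equation in the variable $b-x$, and
$q_b(x)=\alpha\delta W^{(\delta)}(b-x)$, where, for large $\theta$,
\[
\int_0^\infty e^{-\theta y}W^{(\delta)}(y)\,dy
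=\Big(\tfrac12\sigma_p^2\theta^2+p\theta
+\lambda\big(E[e^{-\theta X_1}]-1\big)-\delta\Big)^{-1}.
\]
Thus $W^{(\delta)}$ is the usual scale function, and \eqref{vb} and
\eqref{levels} reduce, for $\alpha=1$, to the formulae of \cite{BKY}.

\section{\normalsize The remaining parameter values}

The conditions $r<\delta$ and $\alpha<\beta$ are not stated in \cite{YY}. The
next result covers every case in which one of them fails. It shows that either
no barrier strategy solves the unconstrained problem, or an explicit one does.
Recall that $v_0(x)=\alpha(x+\mu/\delta)$.

\begin{proposition}\label{Pr}
\begin{itemize}
\item[\rm(a)] If $r>\delta$, then $V_*(x)=V_c(x)=\infty$ for $x>0$, while every
barrier strategy has finite performance.
\item[\rm(b)] If $r\le\delta$ and $\alpha=\beta$, then $V_*=V_c=v_0$. No
strategy attains this value if $r<\delta$, and every $\pi_b$ attains it if
$r=\delta$.
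\item[\rm(c)] If $r=\delta$, $\alpha<\beta$ and $\ell=\infty$, then each barrier
strategy $\xi$ satisfies $V(x;\xi)<V_*(x)$ for all large $x$.
\item[\rm(d)] If $r=\delta$, $\alpha<\beta$ and $\ell<\infty$, then $\xi_\ell$
is optimal in $\Xi_d$, $\pi_\ell$ is optimal in $\Xi_c$, and Theorem
{\rm\ref{Th}(iii)} holds with $b^*=B^*=\ell$.
\end{itemize}
\end{proposition}

\begin{proof}
The identity $(\cL-\delta)v_0=-\kappa x$ holds whatever the sign of
$\kappa=\alpha(\delta-r)$. So the proof of Lemma \ref{L4} gives
\begin{equation}\label{zero}
V(x;\xi)\le v_0(x)-v_0(0)E_xe^{-\delta\tau}-(\beta-\alpha)I(x;\xi)
-\kappa E_x\int_0^\tau e^{-\delta t}U_t\,dt
\end{equation}
for all $\xi\in\Xi$ when $r\le\delta$, and it gives equality for barrier
strategies for every $r$. Put
$\cE_t=\exp\{(r-\sigma_R^2/2)t+\sigma_RW_{R,t}\}$. If the controls in \eqref{U}
are kept fixed and the initial capital is raised by $x$, then $U$ is raised by
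$x\cE$.

(a) Barrier strategies have finite performance, by equality in \eqref{zero}.
Starting from $x>0$, use the controls that $\pi_1$ would use from $0$, and pay
the extra dividend $x\cE_t$ at a fixed time $t$. The performance is
$V(0;\pi_1)+\alpha xe^{(r-\delta)t}$, which is unbounded in $t$.

(b) By \eqref{zero}, $v_0-\kappa b/\delta\le V(\cdot\,;\pi_b)\le V_c\le V_*\le
v_0$ for every $b>0$. If $\kappa>0$, attaining $v_0(x)$ forces $\tau=\infty$ and
$U\equiv0$. Then $P=L-G$ would have finite variation, contrary to $\sigma_p>0$.

(c) Let $\xi$ be a barrier strategy at level $b$, and let $f(y)=e^{-\theta y}$.
Since $c<0$ at any zero of $a$, for large $\theta$ we have
\[
(\cL-\delta)f\ge(\theta^2a-\theta c-\lambda-\delta)f\ge0\quad\text{on }[0,b].
\]
Also $dA^f\ge-\theta\,dG$, so \eqref{Ito} gives
$E_xe^{-\delta\tau}+\theta I(x;\xi)\ge f(x)>0$. By equality in \eqref{zero},
$v_0(x)-V(x;\xi)$ is therefore a positive constant for $x\ge b$.

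On the other hand, let $\tau^x$ be the first zero of the uncontrolled surplus
started from $x$. Then
\[
V_*(x)\ge\lim_{b'\to\infty}V(x;\xi_{b'})=v_0(x)-v_0(0)Ee^{-\delta\tau^x}.
\]
That surplus is a fixed process plus $x\cE$, so $\tau^x\to\infty$ a.s.\ as
$x\to\infty$. Hence $v_0(x)-V_*(x)\to0$.

(d) Mark with $\varepsilon$ the quantities for the discount rate
$\delta+\varepsilon$, to which Theorem \ref{Th} applies. Equality in
\eqref{main} with $b'=\ell$ shows that $V^\varepsilon(x;\xi_\ell)$ and
$V^\varepsilon(x;\pi_\ell)$ are within $\alpha\varepsilon\ell/\delta$ of
$V_d^\varepsilon(x)$ and $V_c^\varepsilon(x)$ respectively. By monotone
convergence, $V^\varepsilon(x;\xi)\to V(x;\xi)$ as $\varepsilon\downarrow0$ for
each $\xi\in\Xi$. It follows that
\[
V_d=\lim V_d^\varepsilon=V(\cdot\,;\xi_\ell),\quad
V_c=\lim V_c^\varepsilon=V(\cdot\,;\pi_\ell),\quad V_*=\max\{V_d,V_c\}.
\]
The functions $V_c^\varepsilon$ have slopes in $[\alpha,\beta]$ and slope
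$\beta$ at zero. Lemma \ref{L2} bounds their second derivatives on $[0,\ell/2]$,
uniformly for small $\varepsilon$. Hence $V_c'(0)=\beta$.

Let $\psi(x)=E_xe^{-\delta\tau}$ under $\xi_\ell$. Equality in \eqref{zero} and
the strong Markov property give
\[
V_d=v_0-v_0(0)\psi,\qquad V_c=V_d+V_c(0)\psi .
\]
So $V_c-v_0$ is a multiple of $\psi$ with derivative $\beta-\alpha\ne0$ at zero.
Thus $\psi'(0)$ exists and is nonzero, and it is negative because
$\psi\le1=\psi(0)$. Therefore $V_d'(0)-\beta=-\psi'(0)V_c(0)$ has the sign of
$V_c(0)$. Since $V_c-V_d=V_c(0)\psi$, the alternative follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} B. Avanzi and H. U. Gerber, Optimal dividends in the dual model
with diffusion, {\it ASTIN Bull.} 38 (2008), 653--667.

\bibitem{AGS} B. Avanzi, H. U. Gerber and E. S. W. Shiu, Optimal dividends in
the dual model, {\it Insurance Math. Econom.} 41 (2007), 111--123.

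\bibitem{ASW} B. Avanzi, J. Shen and B. Wong, Optimal dividends and capital
injections in the dual model with diffusion, {\it ASTIN Bull.} 41 (2011),
611--644.

\bibitem{BKY} E. Bayraktar, A. E. Kyprianou and K. Yamazaki, On optimal
dividends in the dual model, {\it ASTIN Bull.} 43 (2013), 359--372.

\bibitem{CPRY} I. Czarna, J.-L. P\'erez, T. Rolski and K. Yamazaki, Fluctuation
theory for level-dependent L\'evy risk processes, arXiv:1712.00050.

\bibitem{DF} B. De Finetti, Su un'impostazione alternativa della teoria
collettiva del rischio, {\it Trans. XVth Internat. Congress of Actuaries} 2
(1957), 433--443.

\bibitem{LZ} A. L{\o}kka and M. Zervos, Optimal dividend and issuance of equity
policies in the presence of proportional costs, {\it Insurance Math. Econom.} 42
(2008), 954--961.

\bibitem{MP} E. Marciniak and Z. Palmowski, On the optimal dividend problem in
the dual model with surplus-dependent premiums, arXiv:1605.04584.

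\bibitem{MFRS} T. Mastromonaco, N. Fendri, J.-F. Renaud and C. Simard, A new
perspective on the L{\o}kka--Zervos dichotomy for absolutely continuous dividend
strategies, arXiv:2604.13302.

\bibitem{P} P. E. Protter, {\it Stochastic Integration and Differential
Equations}, 2nd ed., Springer, Berlin, 2004.

\bibitem{SLG} S. E. Shreve, J. P. Lehoczky and D. P. Gaver, Optimal consumption
for general diffusions with absorbing and reflecting barriers, {\it SIAM J.
Control Optim.} 22 (1984), 55--75.

\bibitem{T} H. Tanaka, Stochastic differential equations with reflecting
boundary condition in convex regions, {\it Hiroshima Math. J.} 9 (1979),
163--177.

\bibitem{YY} C. Yin and K. C. Yuen, Optimal dividend problems for a
jump-diffusion model with capital injections and proportional transaction costs,
arXiv:1409.0407.

\end{thebibliography}
\end{document}
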